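# An Approximation Scheme for the Noise-Tolerant Order-Preserving Submatrix Problem

Claude

*Autonomous unpublished manuscript*

We study the noise-tolerant version of the Order-Preserving Submatrix (OPSM) problem: choose $k$ rows and a sequence of $\ell$ columns of an $m\times n$ matrix so that few entries must be deleted to make every chosen row increasing. For fixed $\varepsilon>0$ and $\theta<1/2$, we give a deterministic algorithm whose cost is at most $\varepsilon k\ell$ above that of any solution in which no column loses more than a $\theta$ fraction of its entries. It applies to every matrix and all $k$ and $\ell$, and runs in time $N^{\log N(\log\log N)^{O(1)}}$, where $N=mn$. For small $\varepsilon$, this exponent is optimal up to powers of $\log\log N$ under the Exponential Time Hypothesis, and the guarantee becomes NP-hard at $\theta=1/2$. The main tool is a sampling theorem: $\log n(\log\log n)^{O(1)}$ random rows suffice to evaluate all sequences of $\ell$ columns simultaneously, within $\varepsilon\ell$ per row on average.

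Key words: biclustering; order-preserving submatrix; approximation scheme; longest increasing subsequence; sampling

---

## 1 Introduction

Let $A=(a_{ij})_{m\times n}$ be a real data matrix, with rows representing features and columns representing samples. A set $F$ of rows and a sequence $s=(s_1,\ldots,s_\ell)$ of distinct columns form an *order-preserving submatrix* (OPSM) if $a_{is_1}<\cdots<a_{is_\ell}$ for all $i\in F$. Ben-Dor et al. [6] introduced this pattern for gene expression data and proved that deciding whether a $k\times\ell$ OPSM exists is NP-complete. Trapp and Prokopyev [20] developed exact integer programming methods. They concluded by proposing the study of approximate patterns, in which a small minority of the rows may violate the ordering.

We measure violations entry by entry. Let $L_i(s)$ be the length of a longest strictly increasing subsequence of $a_{is_1},\ldots,a_{is_\ell}$, and put

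$$d_i(s)=\ell-L_i(s),\qquad \operatorname{cost}(F,s)=\sum_{i\in F}d_i(s).$$

**Definition 1** *An* approximate OPSM *is a triple $(F,s,X)$, where $s$ consists of $\ell$ distinct columns and $X\subseteq F\times[\ell]$ is a set of* exceptions *whose deletion leaves every row of $F$ strictly increasing along $s$. We write $X_i$ for the exceptions in row $i$. The* column noise *is at most $\theta$ if each of the $\ell$ columns has at most $\theta|F|$ exceptions. The least $|X|$ over such triples with $|F|=k$ is denoted by $\mathrm{OPT}_\theta(k,\ell)$, and is infinite if there are none.*

Thus $\mathrm{OPT}_1(k,\ell)$ is the minimum cost. The condition $\theta<1/2$ says that each column is in its place for most of the selected rows. It allows exceptions in every row, and their locations and values may be adversarial.

Noise-tolerant models have been studied with mining heuristics; see Zhang et al. [21] and Fang et al. [9]. The latter also compare rows with a backbone order through longest common subsequences. Hochbaum and Levin [12] gave a 3-approximation for a different objective, the number of entries lying outside an exact OPSM. Row sampling was used by Mishra et al. [14] to find approximate bicliques, where no column order has to be found. For $k=m$, $\ell=n$ and rows without ties, minimizing the cost is the Ulam median problem [7], which has no polynomial-time additive approximation scheme unless P = NP [4]. We know of no earlier additive approximation scheme for selecting rows and an ordered subset of columns together.

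Our main result is the following. Logarithms are to base 2, and $z_+=\max\{z,0\}$. We assume $n\ge16$, since smaller cases can be enumerated.

**Theorem 1** *Fix $\varepsilon>0$ and $0\le\theta<1/2$. There are a constant $c$ and a deterministic algorithm that, given $A$ and $\ell\le n$, computes in time $(mn)^{O(\log n(\log\log n)^c)}$ a list of sequences of $\ell$ distinct columns with the following property. For every approximate OPSM $(F,s,X)$ with $\ell$ columns and column noise at most $\theta$, some $\hat s$ in the list satisfies*

$$\sum_{i\in F}\big(d_i(\hat s)-|X_i|\big)_+\le\varepsilon|F|\ell. \tag{1}$$

In particular, we can find a $k\times\ell$ submatrix of cost at most $\mathrm{OPT}_\theta(k,\ell)+\varepsilon k\ell$. The error is proportional to the area of the pattern, however small the pattern is compared with the matrix. The bound on column noise is imposed on the solution we compete against, and the output need not obey it.

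Section 2 shows that the running time is nearly optimal under the Exponential Time Hypothesis and that the guarantee is NP-hard at $\theta=1/2$. Section 3 presents the algorithm and its consequences. Section 4 proves the sampling theorem on which the algorithm rests.

## 2 Computational Complexity Issues

The additive error cannot be removed unless NP has quasi-polynomial algorithms, since deciding whether the minimum cost is zero is NP-complete [6]. We now consider the running time and the restriction on $\theta$.

We use the following form of the PCP theorem, obtained from Dinur [8] and the standard occurrence reductions [16, 10]. There is a constant $0<\xi\le1$ for which the following problem is NP-hard, by a reduction that maps 3SAT instances with $S$ clauses to instances with $S(\log S)^{O(1)}$ clauses.

**Instance:** A formula with $M$ clauses of at most three literals, each variable occurring between one and five times.

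**Question:** Is the formula satisfiable, or does every assignment violate at least $\xi M$ clauses?

The Exponential Time Hypothesis (ETH) implies that 3SAT cannot be solved in time $2^{o(S)}$ [13]. Under ETH, the problem above therefore cannot be solved in time $2^{M/(\log M)^{c_1}}$, for some constant $c_1$. We may assume throughout that $M$ is large.

**Theorem 2** *Assume ETH. There are constants $\varepsilon,c>0$ such that no algorithm running in time $N^{\log N/(\log\log N)^c}$, where $N=mn$, distinguishes matrices containing a $k\times\ell$ OPSM from matrices with $\mathrm{OPT}_1(k,\ell)>\varepsilon k\ell$.*

**Proof.** We group clauses and variables in the manner of [1, 5], and add an error-correcting code to control the choice of rows.

Let $q=\lceil\sqrt M\rceil$. Divide the clauses into $q$ groups of at most $q$ clauses, and let $V_x$ be the variables of group $x$. Each variable shares a group with fewer than $15q$ others. Color the variables greedily with $15q$ colors, and cut the color classes into pieces of size at most $q$. This gives pieces $Y_1,\ldots,Y_{18q}$, some possibly empty, with $|V_x\cap Y_j|\le1$.

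The greedy Gilbert–Varshamov construction gives, in time $2^{O(q)}$, a code $E:\{0,1\}^{3q}\to\{0,1\}^{18q}$ of relative distance at least $1/4$. Put $k=q$ and $\ell=36q$.

The rows are the pairs $(x,a)$, where $a$ is an assignment of $V_x$ satisfying group $x$, padded with zeros to $3q$ bits. We may assume that each group has such an assignment. The columns are pairs $(j,b)$ with $j\in[\ell]$, of two kinds.

- For $j\le18q$, $b$ is an assignment of $Y_j$. The column *agrees* with row $(x,a)$ if $a$ and $b$ coincide on $V_x\cap Y_j$.
- For $j>18q$, $b\in\{0,1\}^q$. The column *agrees* with row $(x,a)$ if $b_x=E(a)_{j-18q}$.

The entry is $j$ if the row and column agree, and 0 otherwise. The matrix has size $2^{O(q)}$. A satisfying assignment gives one row for each $x$ and one column for each $j$, all in agreement, and these form an OPSM.

Conversely, suppose that $\operatorname{cost}(F,s)\le\varepsilon k\ell$, where $\varepsilon=\xi/2000$. An increasing subsequence of a row contains at most one zero and at most one entry equal to each $j$. By considering the best row, we see that at least $(1-\varepsilon)\ell-1$ indices $j$ occur in $s$. Call $j$, and its column, *decided* if $j$ occurs exactly once. At most $2\varepsilon\ell+2\le3\varepsilon\ell$ indices are undecided. A row that disagrees with $e$ decided columns costs at least $e-1$. Hence there are at most $2\varepsilon k\ell$ disagreements between $F$ and the decided columns.

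Two different rows with the same $x$ have codewords differing in at least $\ell/8$ places. Together they have at least $\ell/8-3\varepsilon\ell\ge\ell/10$ disagreements. So, for each $x$, at most one row of $F$ has fewer than $\ell/20$ disagreements. At most $40\varepsilon k$ rows of $F$ have $\ell/20$ or more. Consequently $F$ contains a row for all but $40\varepsilon q$ groups.

Assign the variables according to the decided columns, and arbitrarily elsewhere. A violated clause lies in a group without a row, or contains a variable of an undecided piece, or contains the variable responsible for a disagreement. The number of violated clauses is therefore at most

$$40\varepsilon q^2+5q\cdot3\varepsilon\ell+5\cdot2\varepsilon k\ell=940\varepsilon q^2<\xi M.$$

An algorithm as in the statement would thus solve the gap problem in time $2^{O(M/(\log M)^c)}$. This contradicts ETH for $c>c_1$. ■

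The next proof adapts the clause and variable gadgets of Azgor et al. [4], so that the intended solution has column noise exactly $1/2$.

**Theorem 3** *For some $\varepsilon>0$, it is NP-hard to distinguish $\mathrm{OPT}_{1/2}(k,\ell)\le k\ell/2$ from $\mathrm{OPT}_1(k,\ell)>(1/2+\varepsilon)k\ell$, even if $m=k=4$.*

**Proof.** Give each literal five columns, and assign each of its occurrences to a different one of them. If this produces $n_0$ columns, take $n_0$ disjoint copies of the formula and its columns. Let $M$ and $V$ be the resulting numbers of clauses and variables. Then $n_0=O(\sqrt M)$. Put $\ell=M+5V\le16M$.

Number the clauses copy by copy. In rows 1 and 2, the entry of a column is the number of its clause, or 0 if it is unassigned. Rows 3 and 4 have distinct entries and rank the columns variable by variable, taking the copies in reverse order. Row 3 puts the five positive columns of each variable before the five negative ones. Row 4 exchanges these two blocks and keeps their internal orders.

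Given a satisfying assignment, list one true occurrence from each clause, followed by the $5V$ columns of false literals in the order of row 3. Rows 1 and 2 increase on the first part, and rows 3 and 4 on the second. Thus $\mathrm{OPT}_{1/2}(4,\ell)\le2\ell$.

Conversely, suppose that $s$ has cost at most $(2+4\varepsilon)\ell$, where $\varepsilon=\xi/100$. Let $G_1=G_2$, $G_3$ and $G_4$ be the column sets of longest increasing subsequences in the four rows. Each of $G_1\cap G_3$ and $G_1\cap G_4$ consists of columns from a single copy and at most one unassigned column. Remove these intersections from $G_1$, and let $H=G_3\cap G_4$. With $\Delta=4\varepsilon\ell+4(n_0+1)$, we obtain

$$2\ell-\Delta\le2|G_1|+|G_3\cup G_4|+|H|\le\ell+|G_1|+|H|.$$

The set $H$ meets at most one literal of each variable. Choose an assignment making these literals false. Since $G_1$ is disjoint from $H$, at most $5V-|H|$ of its columns belong to false literals. Apart from at most one unassigned column, the columns of $G_1$ belong to different clauses. The number of satisfied clauses is therefore at least

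$$|G_1|-1-(5V-|H|)\ge M-\Delta-1>(1-\xi)M.\qquad■$$

## 3 Approximate Solution Approach

The algorithm tries all small samples of rows and solves each by dynamic programming. Exhaustive sampling of this kind goes back to Arora et al. [3]. Our task is to show that a sequence fitted to the sample also fits the rows outside it.

### 3.1 Sampling Theorem

A *word* is a sequence of columns in which repetitions are allowed. The definitions of $L_i$, $d_i$ and cost extend to words without change. We write $\sigma_1,\ldots,\sigma_r$ for independent uniform signs.

**Theorem 4** *For every $\varepsilon>0$, the following holds for all sufficiently large $c$. Let $n\ge16$, $\ell\le n$ and $r=\lceil\log n(\log\log n)^c\rceil$. Then every real matrix with $r$ rows and $n$ columns satisfies*

$$\mathbb E_\sigma\max_{s\in[n]^\ell}\sum_{i=1}^r\sigma_iL_i(s)\le\varepsilon r\ell. \tag{2}$$

A union bound over words would require a sample of order $\ell\log n$. Theorem 4 removes the factor $\ell$.

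We use it through the standard symmetrization and contraction inequalities [19, Lemmas 26.2 and 26.9]. Let $F$ be any set of rows, let $\psi_i$ be 1-Lipschitz functions for $i\in F$, and draw $i_1,\ldots,i_r$ independently and uniformly from $F$. These inequalities and (2) give

$$\mathbb E\max_{s\in[n]^\ell}\Big(\frac1{|F|}\sum_{i\in F}\psi_i(L_i(s))-\frac1r\sum_{u=1}^r\psi_{i_u}(L_{i_u}(s))\Big)\le2\varepsilon\ell. \tag{3}$$

### 3.2 Basic Algorithm

The dynamic program is a version of multiple sequence alignment [18]. A majority rule keeps the chosen columns distinct.

**Algorithm 1** *[Sample and Align] For every tuple $(i_1,\ldots,i_r)\in[m]^r$, do the following.*

1. *Let a state consist of a length and, for each $u\in[r]$, a last accepted value and a count. Start with the empty word, all last values equal to $-\infty$, and all counts zero.*
2. *From a state of length less than $\ell$, allow a transition for each column $j$ and each $S\subseteq[r]$ such that $|S|>r/2$ and $a_{i_uj}$ exceeds the last accepted value for all $u\in S$. The transition appends $j$ and increases the length by one. For each $u\in S$, it accepts $a_{i_uj}$ and increases the count by one.*
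3. *Store one word for every reachable state.*
4. *Extend each stored word to length $\ell$ with unused columns, and add it to the list.*

**Proof of Theorem 1.** There are $n^{O(r)}$ states and transitions for each tuple, which gives the running time. Any two letters of a stored word were accepted in a common row, with strictly increasing values. They are therefore different columns.

Fix $(F,s,X)$, and draw the tuple independently and uniformly from $F$. Let $Y$ be the number of positions of $s$ that are exceptions in at least half of the rows of the tuple. By Hoeffding's inequality,

$$\mathbb EY\le\ell\exp\big(-2r(1/2-\theta)^2\big)\le\varepsilon\ell/3$$

when $c$ is large enough.

Delete those positions from $s$, and accept all remaining entries that are not exceptions. This reaches a state whose $u$-th count is at least $\ell-|X_{i_u}|-Y$. Let $\hat s$ be the sequence listed for this state, and put $\psi_i(z)=(\ell-|X_i|-z)_+$. Then $\psi_{i_u}(L_{i_u}(\hat s))\le Y$ for every $u$.

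Applying (3) with $\varepsilon/3$ in place of $\varepsilon$, we get

$$\mathbb E\,\frac1{|F|}\sum_{i\in F}\psi_i(L_i(\hat s))\le\varepsilon\ell.$$

Hence (1) holds for at least one tuple. ■

### 3.3 Consequences

**Corollary 1** *Fix $\varepsilon>0$ and $\theta<1/2$. Each of the following can be found deterministically in time $(mn)^{O(\log n(\log\log n)^c)}$, for some constant $c$.*

*(a) A $k\times\ell$ submatrix of cost at most $\mathrm{OPT}_\theta(k,\ell)+\varepsilon k\ell$.*

*(b) A submatrix whose area is at least that of the largest OPSM, and whose cost is at most $\varepsilon$ times its area.*

*(c) A sequence $\hat s$ of $\ell$ distinct columns with $d_i(\hat s)\le(\beta+\varepsilon)\ell$ for at least $(1-\varepsilon)k$ rows, provided that some $k\times\ell$ approximate OPSM has column noise at most $\theta$ and at most $\beta\ell$ exceptions in each row.*

*(d) With no condition on column noise, a $k\times\ell$ submatrix of cost at most $\frac32\mathrm{OPT}_1(k,\ell)+\varepsilon k\ell$.*

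**Proof.** For (a), pair each listed sequence with its $k$ cheapest rows and return the best pair. For (b), apply (a) with $\theta=0$ to all $k$ and $\ell$. For (c), apply Theorem 1 with $\varepsilon^2$ and use Markov's inequality.

For (d), drop the requirement $|S|>r/2$ and list the stored words of length $\ell$. The proof of Theorem 1 now applies with no positions deleted. It gives a word and $k$ rows of cost at most $\mathrm{OPT}_1(k,\ell)+2\varepsilon k\ell/3$.

We remove repetitions as in the 3/2-approximation of Chakraborty et al. [7]. Fix a longest increasing subsequence in each row. A column occurring $u\ge2$ times is used at most once per row, so its occurrences account for at least $(u-1)k$ exceptions. Keep the occurrence that is used most often, and replace the others by unused columns. This creates at most $(1-1/u)k\le(u-1)k/2$ new exceptions. The total cost therefore grows by a factor of at most $3/2$. ■

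## 4 Proof of the Sampling Theorem

We approximate $L_i(s)$ by a sum of scores, one for each position of $s$. We then show that the scores of a typical position, for all $r$ rows at once, can be approximately recovered from a message of far fewer than $r$ bits. A union bound over messages, taken separately at each position, gives (2).

The decomposition in Section 4.2 follows the alternative of Saks and Seshadhri [17]: either a box has a good splitter, or a search over a grid makes progress. The messages cannot simply be nonadaptive samples of the word, since estimating a longest increasing subsequence from such a sample requires $(\log\ell)^{\Omega(\log(1/\varepsilon))}$ entries [15]. Instead we record the updates of a multiplicative weights process [2, 11], shared among all rows and all scales.

Repeating the last letter of a word changes no $L_i$. We may therefore work with words of length $p$, where $p\ge2$ is a power of two and $\ell\le p\le2\ell$.

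### 4.1 Dyadic Intervals and Weights

The *dyadic intervals* are the intervals obtained by repeatedly halving $[p]$. Let $0<\zeta<1$. The *$\zeta$-tiles* of an interval $I\subseteq[p]$ are the dyadic intervals inside $I$ whose length is the largest power of two not exceeding $\max\{1,\zeta|I|\}$. For any subinterval $I'\subseteq I$, the tiles inside $I'$ cover all but at most $2\zeta|I|$ of its positions.

A dyadic interval $J$ is *$\zeta$-near* $x$ if $\operatorname{dist}(x,J)\le2|J|/\zeta$. We use four immediate facts.

- Every $\zeta$-tile of $I$ is $\zeta$-near every $x\in I$.
- If $J$ is $\zeta$-near $x$, so is every dyadic interval containing $J$.
- Each $J$ is $\zeta$-near $O(|J|/\zeta)$ positions.
- Each position has $O(\zeta^{-1}\log p)$ intervals $\zeta$-near it.

Suppose that each position $x$ has a label $\lambda_x$ in a finite set $\Sigma$. We maintain probability distributions $w_x$ on $\Sigma$, initially uniform. A *test* on $J$ is a function $\phi:J\times\Sigma\to[0,1]$, and its *discrepancy* is

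$$\sum_{x\in J}\big(\phi(x,\lambda_x)-\mathbb E_{v\sim w_x}\phi(x,v)\big).$$

The *fitting process with accuracy $\zeta$* visits the dyadic intervals in order of decreasing length. At each $J$ it is given a family of tests, which may depend on the current weights on $J$. While some test has discrepancy greater than $\zeta|J|$ in absolute value, the process makes an *update*. It multiplies $w_x(v)$ by $e^{\pm\zeta\phi(x,v)}$ for all $x\in J$, using the sign of the discrepancy, and renormalizes.

Let $U_J$ be the number of updates at $J$, and let $w^J$ be the weights on $J$ when its visit ends. Note that $w^J$ is determined by the updates at the dyadic intervals containing $J$, including $J$ itself.

**Lemma 1** *The process terminates, and $\sum_J|J|U_J\le2\zeta^{-2}p\ln|\Sigma|$.*

**Proof.** The potential $\sum_x\ln(1/w_x(\lambda_x))$ is nonnegative and starts at $p\ln|\Sigma|$. Hoeffding's lemma gives $\ln\mathbb Ee^{\pm\zeta\phi}\le\pm\zeta\mathbb E\phi+\zeta^2/8$. An update at $J$ therefore lowers the potential by at least $\zeta^2|J|-\zeta^2|J|/8$. ■

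### 4.2 Decomposing a Single Row

Fix $\kappa\le1/100$ with $1/\kappa$ an integer, and put

$$K=\kappa^{-4},\qquad t=\kappa^{-5},\qquad\delta=\kappa^9.$$

Let $f_1,\ldots,f_p$ be a real sequence, viewed as the points $(x,f_x)$. A *summary* assigns to each dyadic $J$ a finitely supported measure $\nu_J$ of mass $|J|$ such that

$$\big|\nu_J(Q)-\#\{x\in J:f_x\in Q\}\big|\le\delta|J|\quad\text{for every real interval }Q. \tag{4}$$

In this subsection the sequence and a summary are fixed.

**Boxes and Grids.** A *box* is a set $B=I\times Q$, where $I$ is a nonempty interval of positions and $Q=(v,v']$, with infinite endpoints allowed. Its *length* is $|I|$. For intervals $I'\subseteq I$ and $Q'\subseteq Q$, let $\hat N(I'\times Q')$ be the sum of $\nu_J(Q')$ over the $\delta$-tiles $J$ of $I$ that lie in $I'$. This estimates the number of points in $I'\times Q'$ within $3\delta|I|$.

Cut $I$ into consecutive parts $I_1,\ldots,I_K$ whose lengths differ by at most one. Put $v_0=v$ and $v_{1/\delta}=v'$. For $0<j<1/\delta$, let $v_j$ be the least value in $Q$ with $\hat N(I\times(v,v_j])\ge j\delta|I|$, or $v'$ if there is none. Each open strip $I\times(v_{j-1},v_j)$ then contains at most $4\delta|I|$ points.

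The *cells* of $B$ are the sets $I_e\times(v_j,v_{j'}]$ with $j\le j'$. They are indexed by the set $\Gamma$ of triples $(e,j,j')$, which depends only on $\kappa$. A *staircase* consists of the $K$ cells $(e,j_{e-1},j_e)$ for some sequence $0=j_0\le\cdots\le j_K=1/\delta$. Cells with $I_e=\emptyset$ are ignored.

**Decomposition.** We treat a box by the first of the following rules that applies.

1. If $|I|=1$, the box is a *leaf*.
2. If $|I|\le K$, the box is *branching*.
3. If $\hat N(B)<8\kappa|I|$, the box is *discarded*.
4. If some staircase $P$ satisfies $\hat N(B)-\sum_{C\in P}\hat N(C)\le|I|/K$, the box is *split* as described below.
5. Otherwise the box is *branching*.

The estimate in rule 4 has error at most $3(K+1)\delta|I|\le|I|/(2K)$. Thus the staircase in rule 4 misses at most $2|I|/K$ points of $B$. Under rule 5, every staircase misses at least $|I|/(2K)$ points.

To split $B$, take the first staircase satisfying rule 4 in some fixed order, and write its cells as $I_e\times Q_e$. Let $\omega$ be the largest power of two not exceeding $\max\{1,\delta|I|/\log p\}$. For $z\in I$, let the *window* $W(z)$ be the dyadic interval of length $\omega$ containing $z$. Call $z$ *usable* if

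- at least $\kappa|I|$ positions of $I$ lie on each side of $z$, and
- $W(z)\subseteq I_e$ and $\nu_{W(z)}(Q_e)\ge\kappa\omega$ for some $e$.

There are at least $\kappa|I|$ usable positions. Indeed, the staircase contains at least $7\kappa|I|$ points. At most $3\kappa|I|$ of them are too close to an end of $I$. At most $(K+1)\delta|I|\le\kappa|I|$ lie in windows not contained in a part. By (4), at most $2\kappa|I|$ lie in windows failing the density condition.

Choose $z$ uniformly among the usable positions, conditionally on the choices made at the boxes from which $B$ descends. Let $\tau\in Q_e$ be the least median of $\nu_{W(z)}$ restricted to $Q_e$. Replace $B$ by its two *children*

$$\{(x,y)\in B:x\le z,\ y\le\tau\}\quad\text{and}\quad\{(x,y)\in B:x>z,\ y>\tau\}.$$

Each child has length between $\kappa|I|$ and $(1-\kappa)|I|$.

Applying the rules repeatedly to $B$ leaves a family $\mathcal D(B)$ of leaves and branching boxes. They are arranged from left to right, with disjoint and increasing ranges of values.

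**Values.** The members of $\mathcal D([p]\times\mathbb R)$ have the empty *address*. If a branching box has an address $\alpha$ of length less than $t$, we *expand* it. This means that, for each $\gamma\in\Gamma$, we form $\mathcal D(C_\gamma)$ for its cell $C_\gamma$, and give the members the address $\alpha\gamma$. By induction, boxes with the same address have disjoint intervals of positions.

A leaf has value 1 if it contains a point, and 0 otherwise. A branching box that is not expanded has value 0. An expanded box has value

$$\max_{P}\sum_{\gamma\in P}\ \sum_{B'\in\mathcal D(C_\gamma)}\operatorname{value}(B'), \tag{5}$$

where $P$ ranges over the staircases. Let $V$ be the total value of the boxes with empty address. Let $L$ be the length of a longest strictly increasing subsequence of $f$.

**Lemma 2** *We always have $V\le L$. Moreover, $\mathbb EV\ge L-O(\kappa p)$, with an absolute implied constant.*

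**Proof.** By induction, the value of a box is the size of an increasing set of points inside it. This gives $V\le L$.

For the lower bound, fix an increasing set $G$ of $L$ points. We follow the construction from the top, using $G$ to select one staircase in each expanded box and one or both children of each split box. Call the resulting tree of boxes the *run*. Boxes of the run have disjoint intervals unless one descends from the other. The number of points of $G$ that reach leaves of the run is at most $V$. We bound the points lost along the way.

*Discarded boxes.* Each contains at most $9\kappa|I|$ points, so the total loss is at most $9\kappa p$.

*Branching boxes.* In an expanded box, let $\tau_e$ be the largest value of $G\cap B$ in $I_1\cup\cdots\cup I_e$, or $v$ if there is none. For $0<e<K$, let $j_e$ be the largest index with $v_{j_e}\le\tau_e$. We select this staircase. A point of $G\cap B$ in $I_e$ that it misses has its value in $(v_{j_e},v_{j_e+1})$. Hence at most $4K\delta|I|$ points of $G$ are lost.

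The expanded boxes arising from rule 2 have disjoint intervals. In a box arising from rule 5, the selected staircase misses at least $|I|/(2K)$ points of the sequence, and no point is missed twice in the run. The expanded boxes of the run therefore have total length at most $(2K+1)p$. Their total loss is $O(K^2\delta p)=O(\kappa p)$.

A position of an unexpanded branching box lies in $t$ expanded boxes of the run. The unexpanded branching boxes thus lose at most $(2K+1)p/t=O(\kappa p)$ points.

*Split boxes.* Let $C=I_e\times Q_e$ be the cell with $z\in I_e$. Call a point of $B$ *southwest* if it lies before $I_e$ and below $Q_e$, and *northeast* if it lies after $I_e$ and above $Q_e$. Southwest points belong to the left child, and northeast points to the right child. Every other point of $B$ is missed by the staircase or lies in $C$, so there are at most $4|I|/K$ other points.

If $G\cap B$ has no southwest point, we follow only the right child. Otherwise, if it has no northeast point, we follow only the left child. In either case we lose at most $4|I|/K$ points and abandon an interval of length at least $\kappa|I|$. The abandoned intervals are disjoint, so the total loss is at most $4p/(\kappa K)=O(\kappa p)$.

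In the remaining case we follow both children. Identify points with their positions, and define

$$D(y,a)=\big|\#\{g\in G:g\le y\}-\#\{g\in G:f_g\le a\}\big|,\qquad D_y=D(y,f_y).$$

Both sets in this definition are initial segments of $G$. Hence $D(y,a)$ counts the points of $G$ that belong to exactly one of them, and the split loses at most $D(z,\tau)$ points.

Let $y$ be a point in $C$. The points counted by $D_y$ lie between a southwest and a northeast point of $G\cap B$. They therefore belong to $B$, and are neither southwest nor northeast. It follows that $D_y\le4|I|/K$.

By (4) and the choice of $\tau$, the window $W(z)$ contains at least $\kappa\omega/4$ points of $C$ with value at most $\tau$, and at least $\kappa\omega/4$ with value at least $\tau$. The function $D(z,\cdot)$ is first nonincreasing and then nondecreasing. Thus $D(z,f_y)\ge D(z,\tau)$ for every $y$ in one of these two sets. Also $|D_y-D(z,f_y)|\le\omega-1$. Consequently

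$$D(z,\tau)\le\omega-1+\frac4{\kappa\omega}\sum_{y\in W(z)}D_y\,\mathbf 1[D_y\le4|I|/K].$$

Now average over the usable positions $z$, of which there are at least $\kappa|I|$. The expected loss at $B$ from the two-child case is at most

$$\frac{\delta|I|}{\log p}+\frac4{\kappa^2}\sum_{y\in I}\frac{D_y}{|I|}\,\mathbf 1[D_y\le4|I|/K]. \tag{6}$$

It remains to sum (6) over the split boxes of the run. For a fixed $y$, the lengths of those with $y\in I$ decrease by a factor of at most $1-\kappa$ at each step. There are $O(\kappa^{-1}\log p)$ of them, so the first terms sum to $O(\delta p/\kappa)$. The number $D_y$ does not depend on the box, so its contributions form a geometric series:

$$\sum_{I\ni y}\frac{D_y}{|I|}\,\mathbf 1[D_y\le4|I|/K]\le\frac4{\kappa K}.$$

The second terms therefore sum to at most $16p/(\kappa^3K)=16\kappa p$. ■

### 4.3 Describing the Decompositions

Fix the $r$ rows and a constant $0<\eta<1$, and put $\Lambda=\log r+\log\log n$. In Sections 4.3 and 4.4, implied constants depend only on $\kappa$ and $\eta$. For a word $s\in[n]^p$, we apply Section 4.2 to each sequence $f_x=a_{is_x}$. The summaries and the random choices are specified as follows.

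**Summaries.** Run the fitting process with $\Sigma=[n]$, labels $\lambda_x=s_x$ and accuracy $\delta'=\delta/4$. For an interval $J$ and a row $i$, let $\nu$ be the sum over $x\in J$ of the distribution of $a_{iv}$ under $v\sim w_x$. For $1\le j\le1/\delta'$, let $q_j$ be the least value with $\nu((-\infty,q_j])\ge j\delta'|J|$. The tests at $J$ are $\mathbf 1[a_{iv}\le q_j]$ and $\mathbf 1[a_{iv}<q_j]$, for all $i$ and $j$. The measure $\nu_J$ for row $i$ is $\nu$ at the end of the visit.

A lower half-line whose $\nu_J$-measure lies in $[j\delta'|J|,(j+1)\delta'|J|)$ contains $(-\infty,q_j]$ and is contained in $(-\infty,q_{j+1})$, whenever these are defined. Its count is therefore estimated within $2\delta'|J|$. Taking differences gives (4). By Lemma 1,

$$\sum_J|J|U_J=O(p\log n). \tag{7}$$

**Shared Random Choices.** An interval $I$ has *class* $u$ if $(1-\kappa)^{-u}\le|I|<(1-\kappa)^{-u-1}$. Only $O(\log p)$ classes occur. Put $h_u=\lceil(1-\kappa)^{-u-1}\rceil$. The *frames* of class $u$ are the sets $\{jh_u+1,\ldots,(j+2)h_u\}$ for $j\ge0$. Give each frame an infinite list of independent uniform elements, and let $\rho$ denote all these lists. The same $\rho$ is used for every row and every word.

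To split a box of class $u$, take the first frame of that class containing $I$, and let $z$ be the first usable entry of its list. Since $|I|\le h_u\le2|I|$, each entry is usable with probability at least $\kappa/4$. All descendants of a split box have smaller class. Thus the occurrence of a box depends only on lists of larger classes, and the choice of $z$ meets the requirement of Section 4.2.

The *view* of a position $x$ records, for each row $i$ and each address $\alpha$, the interval containing $x$ among the boxes with that address, if there is one. If that box is a leaf, the view also records its value.

A *decoder* is a function of a position and a binary message. It may depend on the rows and on $\rho$, but not on $s$.

**Lemma 3** *There is a decoder using messages of $O(\Lambda^3\log n)$ bits with the following property. Let $e(s,\rho)$ be the number of positions whose view it does not return on any message. Then $\mathbb E_\rho\,e(s,\rho)\le\eta p$ for every word $s$.*

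**Proof.** There are $O(1)$ addresses. Over all rows, a position $x$ therefore lies in the intervals of $O(r\log p)$ split boxes. Given that such a box occurs, the probability that none of the first $g$ entries of its list is usable is at most $(1-\kappa/4)^g$. For a suitable $g=O(\Lambda)$, the probability that this happens at any of these boxes is at most $\eta/2$.

Let $\mathcal N(x)$ consist of the dyadic intervals $J$ satisfying one of the following conditions.

(i) $J$ is $\delta$-near $x$.

(ii) For some frame containing $x$, of class $u$, the interval $J$ contains one of the first $g$ entries of its list, and $|J|\ge\delta h_u/(4\log p)$.

This family does not depend on $s$, is closed under passing to dyadic superintervals, and has $O(g\log^2p)$ members. For every box with $x\in I$, it contains the $\delta$-tiles of $I$. If the box is split, it also contains the windows needed to examine the first $g$ list entries.

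The message of $x$ consists of $s_x$ and the updates made at intervals of $\mathcal N(x)$, in their original order. An update is named by its interval, row, quantile index, type of inequality and sign, which takes $O(\Lambda)$ bits. The decoder replays the updates and recovers $\nu_J$ for every row and every $J\in\mathcal N(x)$. It can then follow all boxes with $x\in I$, unless some split needs more than $g$ list entries. The letter $s_x$ determines the values of the leaves at $x$. This gives the view.

To bound the message length, fix $J$. Condition (i) holds for $O(|J|)$ positions. Condition (ii) with $h_u\le|J|$ implies condition (i). The remaining classes satisfy $|J|<h_u\le4|J|\delta^{-1}\log p$, and there are $O(\Lambda)$ of them. In each such class, $O(1)$ frames meet $J$. A frame has $2h_u$ elements, and its first $g$ entries meet $J$ with probability at most $g|J|/(2h_u)$. Therefore

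$$\mathbb E_\rho\,\#\{x:J\in\mathcal N(x)\}=O(\Lambda^2|J|).$$

The numbers $U_J$ do not depend on $\rho$. By (7), the expected total number of updates in all messages is $O(\Lambda^2p\log n)$. By Markov's inequality, all but an expected $\eta p/2$ positions need only $O(\Lambda^2\log n)$ updates. Adding the two sources of failure proves the lemma. ■

### 4.4 Describing the Values

Fix $\rho$. If $x$ lies in the interval $I$ of a box $B$ with address $\alpha$ in row $i$, define the *score* $y_{i,\alpha}(x)=\operatorname{value}(B)/|I|$. Otherwise put $y_{i,\alpha}(x)=0$. All scores lie in $[0,1]$, and the total value for row $i$ is $V_i=\sum_xy_{i,\emptyset}(x)$.

If $B$ is expanded, the boxes with address $\alpha\gamma$ whose intervals meet $I$ are exactly the members of $\mathcal D(C_\gamma)$. Thus (5) becomes

$$y_{i,\alpha}(x)=\max_P\sum_{\gamma\in P}\frac1{|I|}\sum_{x'\in I}y_{i,\alpha\gamma}(x'). \tag{8}$$

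In every other case, the score is determined by the view of $x$.

**Lemma 4** *For each $d=0,\ldots,t$ there are decoders $\hat y_{i,\alpha}(x,\mu)\in[0,1]$, indexed by rows $i$ and addresses $\alpha$ of length $d$, whose messages $\mu$ have $b_d=O(\Lambda^{t-d+3}\log n)$ bits and which have the following property. For every word $s$ there are messages $\mu_1,\ldots,\mu_p$ such that, for all these $i$ and $\alpha$,*

$$\sum_x\big|y_{i,\alpha}(x)-\hat y_{i,\alpha}(x,\mu_x)\big|\le C_d\big(e(s,\rho)+\eta p\big).$$

*The constant $C_d$ depends only on $\kappa$.*

**Proof.** We use downward induction. For $d=t$ the view determines the scores, so Lemma 3 gives the claim with $C_t=1$.

Assume the claim for $d+1$, and let $\mu_x$ be the corresponding messages for $s$. Run the fitting process with $\Sigma=\{0,1\}^{b_{d+1}}$, labels $\mu_x$ and accuracy $\eta$. The tests on each interval are the decoders $\hat y_{i,\beta}$ with $|\beta|=d+1$. These tests do not depend on $s$. By Lemma 1, $\sum_J|J|U_J=O(pb_{d+1})$.

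The new message of $x$ consists of its message from Lemma 3 and the updates at all intervals $\eta$-near $x$. Each $J$ is $\eta$-near $O(|J|)$ positions. Hence all but $\eta p$ positions need only $O(b_{d+1})$ updates. An update is named by its interval, row, address and sign, using $O(\Lambda)$ bits. This gives the stated bound on $b_d$. Positions with too many updates, or without a message for their view, receive an arbitrary message.

At every other position, the decoder knows the view. When (8) applies, it also recovers $w^J$ for every $\eta$-tile $J$ of $I$. Summing the weighted test values over these tiles, it estimates each of the averages

$$\frac1{|I|}\sum_{x'\in I}\hat y_{i,\alpha\gamma}(x',\mu_{x'})$$

within $3\eta$. It substitutes these estimates into (8) and truncates the result to $[0,1]$. The resulting error at $x$ is at most

$$\sum_{\gamma\in\Gamma}\Big(3\eta+\frac1{|I|}\sum_{x'\in I}\big|y_{i,\alpha\gamma}(x')-\hat y_{i,\alpha\gamma}(x',\mu_{x'})\big|\Big).$$

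For fixed $i$ and $\alpha$, the intervals $I$ are disjoint. Sum over $x$, allowing error 1 at each of the at most $e(s,\rho)+\eta p$ exceptional positions. This proves the claim with $C_d=|\Gamma|(3+C_{d+1})+1$. ■

### 4.5 Completing the Proof

**Proof of Theorem 4.** By Lemma 2, $|L_i(s)-\mathbb E_\rho V_i|\le C\kappa p$ for every row and word, where $C$ is absolute. Apply Lemma 4 with $d=0$, and use $\mathbb E_\rho\,e(s,\rho)\le\eta p$. For every choice of signs and every word $s$, we obtain

$$\sum_i\sigma_iL_i(s)\le(C\kappa+2C_0\eta)rp+\mathbb E_\rho\sum_{x=1}^p\ \max_{\mu\in\{0,1\}^{b_0}}\sum_i\sigma_i\hat y_{i,\emptyset}(x,\mu).$$

The right side does not depend on $s$. For fixed $\rho$ and $x$, the maximum is over $2^{b_0}$ vectors in $[0,1]^r$. By Massart's lemma [19, Lemma 26.8], its expectation over $\sigma$ is at most $\sqrt{2rb_0}$. Since $p\le2\ell$,

$$\mathbb E_\sigma\max_s\sum_i\sigma_iL_i(s)\le2r\ell\Big(C\kappa+2C_0\eta+\sqrt{2b_0/r}\Big).$$

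Choose $\kappa$ so that $C\kappa\le\varepsilon/6$, and then $\eta$ so that $2C_0\eta\le\varepsilon/6$. For $r=\lceil\log n(\log\log n)^c\rceil$ we have $\Lambda\le(c+3)\log\log n$. Hence

$$b_0/r=O\big((c+3)^{t+3}(\log\log n)^{t+3-c}\big),$$

with an implied constant independent of $c$. Since $\log\log n\ge2$, this tends to zero as $c\to\infty$, uniformly in $n$. For large $c$ the square root is at most $\varepsilon/6$, and (2) follows. ■

## 5 Conclusions

We have determined, under ETH and up to powers of $\log\log N$ in the exponent, the time needed to approximate the noise-tolerant OPSM problem within $\varepsilon k\ell$, for small fixed $\varepsilon$ and column noise bounded below one half. At column noise one half, the same guarantee is NP-hard. The algorithm is a dynamic program on a sample of rows, and its analysis requires no probabilistic model of the data.

The constants in the analysis are large, and we make no claim about practical running times. It remains open whether $O_\varepsilon(\log n)$ sampled rows suffice, and what the best approximation factor is when column noise is unrestricted. It would also be useful to extend the sampling theorem to the up–down patterns introduced in [20].
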